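# Covering Many Constraints in the Plane: Approximation Schemes from a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set cover with $r$ partial covering constraints, such as covering a prescribed number of points from each of $r$ color classes by few disks. Bajpai, Chekuri and Kulkarni obtained a constant ratio for fixed $r$. We show that for unit costs the ratio can be $1+\epsilon$ on every class of set systems whose exchange graphs have strongly sublinear separators. This includes covering by disks and pseudo-disks, and hitting them. The number of constraints need not be fixed. For all $r$, a deterministic polynomial-time algorithm meets every constraint exactly with $(1+\epsilon)\mathsf{OPT}+O_\epsilon(r)$ sets, and the linear dependence on $r$ is optimal unless $P=NP$. The algorithm is local search on the cost minus a logarithmic barrier. The same method gives a lossless reduction to prize-collecting set cover for arbitrary costs, and a PTAS for uniform facility location with multiple outlier classes in minor-free graphs.

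## 1 Introduction

Set Cover asks for a cheapest family of sets that covers all points. When outliers are allowed, only a given number of points must be covered. When the points belong to groups, each group may have its own quota. The *Covering Coverage Functions* problem (CCF) captures these variants by imposing $r$ nonnegative linear constraints on the set of covered points.

Earlier work lifts LP-based algorithms for Set Cover to CCF. Suppose the natural LP can be rounded within a factor $\beta$ on a deletion-closed class of set systems. Inamdar and Varadarajan [IV18] obtained a $2(\beta+1)$-approximation for one quota. Chekuri et al. [CIQVZ22] obtained $O(\beta+\log r)$ for general $r$. Bajpai, Chekuri and Kulkarni [BCK25] obtained $\frac{e}{e-1}(\beta+1)(1+\epsilon)$ for fixed $r$, with geometric covering as a main application. This last bound exceeds $3.16$ even when $\beta=1$.

Without quotas, much more is known. Unit-cost geometric covering has approximation schemes based on local search [MR10, RR20], and these extend to a single quota [CDRS18, Ina19]. For disks of arbitrary radii we know of no approximation scheme even for two colors. The difficulty is that a swap may gain points of one color and lose points of another, and no exchange rate between the colors is given.

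We show that the local search guarantee survives any number of constraints. We call a class of set systems *$\delta$-separable* if any two solutions have an exchange graph with separators of size $O(N^{1-\delta})$ (Definition 2.2). Planar exchange graphs give $\delta=1/2$.

**Theorem 1.1.** *Fix a $\delta$-separable class and $\epsilon\in(0,1]$. There is a deterministic algorithm that, given a unit-cost CCF instance $I$ from the class with any number $r$ of constraints, runs in time $|I|^{O(\epsilon^{-1/\delta})}$ and returns a feasible family of size at most*
$$(1+\epsilon)\mathsf{OPT}+O(r\,\epsilon^{-1-1/\delta}).$$
*For every fixed $r$, the problem has a PTAS.*

The exponent of the running time does not depend on $r$. The additive term has the right order.

**Proposition 1.2.** *Unless $P=NP$, there is an $\epsilon_0>0$ such that no polynomial-time algorithm always finds a feasible family of size $(1+\epsilon_0)\mathsf{OPT}+\epsilon_0r$, even for disjoint unit disks and disjoint color classes.*

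**Arbitrary costs.** Theorem 1.1 extends to costs within a constant factor of each other (Remark 4.2). For arbitrary costs we do not obtain an approximation scheme for disks. We do show that the quotas cause no loss beyond that of the prize-collecting problem, which has no colors. Lagrangian multiplier preserving (LMP) algorithms for that problem are defined in Section 2.1.

**Theorem 1.3.** *Consider a deletion-closed class whose exchange graphs are planar and computable in polynomial time, and which has an $\alpha$-LMP algorithm. For every fixed $\epsilon\in(0,1]$ and all $r$, one can find in polynomial time a feasible CCF solution of cost at most $(1+\epsilon)\alpha\,\mathsf{OPT}+O(r/\epsilon^3)\,c_{\max}$. For fixed $r$, one can find a $(1+\epsilon)\alpha$-approximation.*

On general set systems, black-box use of an LMP algorithm loses a factor $4/3$ already for one quota [KPS11, Mes08].

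**Implications and Applications.** Theorem 1.1 applies to the colorful versions of covering points by pseudo-disks, hitting pseudo-disks by points, and domination in pseudo-disk graphs. It also applies to hitting balls of arbitrary radii in minor-free graphs (Section 6.1).

If a budget must be respected exactly, we can relax the quotas instead. The corresponding guarantee for general submodular constraints is $1-1/e$ [Udw18, SM25, BCK25].

**Corollary 1.4.** *In the setting of Theorem 1.1, suppose that $\kappa$ sets can meet all quotas. Then one can find in polynomial time at most $\kappa$ sets that meet a $1-\epsilon-O_\epsilon(r/\kappa)$ fraction of every quota.*

For Facility Location with Multiple Outliers (FLMO), [BCK25] gives a ratio of about $3.94$ for fixed $r$ in general metrics. For uniform opening costs in minor-free graphs, Friggstad et al. [FKRS19] gave a PTAS for one outlier class. We extend this to several classes.

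**Theorem 1.5.** *Consider FLMO with opening cost $1$ in the metric of a graph that excludes a fixed minor. For every fixed $\epsilon\in(0,1]$ and all $r$, one can find in polynomial time a feasible solution of cost at most $(1+\epsilon)\mathsf{OPT}+O(r/\epsilon^5)+rD$, where $D$ is the largest connection distance in an optimal solution. For fixed $r$, the problem has a PTAS.*

**Summary of Technical Contributions.** We run local search on the potential
$$c(S)-\mu\sum_{k=1}^r\ln(\text{slack of constraint }k).$$
The inverse slacks provide the missing exchange rates. As in interior point methods, they certify a duality gap of $\mu r$.

The obstacle is that swaps are discrete, so one swap could change a slack greatly and invalidate these rates. Our Barrier Lemma shows that this causes no harm at a local optimum. No set can have a large value at the current rates, since adding it would lower the potential. Hence every small swap either loses too much to be useful, or changes all slacks so little that the potential is almost linear on it. We can therefore sum over swaps as if there were a single linear objective.

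**Other Related Work.** Exchange graphs and their use with separators are due to Mustafa and Ray [MR10] and Chan and Har-Peled [CH12]. The division lemma we use is Frederickson's [Fre87]. Lemma 3.2 is a point-by-point form of the usual exchange argument; see [CDRS18] for its use with partial coverage. The duality gap of the logarithmic barrier is classical [BV04, §11.2]. Local search on sums of logarithms has been used in fair allocation [FMS18, GHLVV23]. Colorful vertex cover and some geometric special cases are studied in [BBB21].

**Organization.** Section 2 contains definitions and separator facts. Section 3 proves the key lemmas. Section 4 treats unit costs and Section 5 arbitrary costs. Section 6 gives the applications.

## 2 Notation and Preliminaries

### 2.1 Problem Definitions

**Definition 2.1 (CCF).** The input is a set system $(U,\mathcal S)$ with $m$ sets, positive costs $c$ on the sets, a nonnegative matrix $A$ with $r$ rows and one column per point, and quotas $b_1,\dots,b_r\ge0$. For a family $S\subseteq\mathcal S$, let
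$$f_k(S)=\sum_{j\text{ covered by }S}A_{kj}.$$
The family is *feasible* if $f_k(S)\ge b_k$ for all $k$. The goal is a feasible family of minimum cost.

We scale so that $A$ and $b$ are integral and $c_{\max}=1$. Numbers may be given in binary. We assume that $\mathcal S$ itself is feasible. For weights $p$ on the points, $p(S)$ denotes the total weight of the points covered by $S$.

An *$\alpha$-LMP algorithm* runs in polynomial time. Given weights $\pi\ge0$, it returns a family $T$ such that
$$c(T)-\alpha\,\pi(T)\le\alpha\big(c(O)-\pi(O)\big)\qquad\text{for all }O\subseteq\mathcal S. \tag{1}$$
This is the usual definition, written in terms of covered weight.

### 2.2 Exchange Graphs and Separators

A *split* of a graph is a partition of its vertices into $P,Z,Q$ with no edge between $P$ and $Q$. It is *balanced* for given vertex weights if $P$ and $Q$ each have at most $2/3$ of the total weight.

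**Definition 2.2.** Let $R,B\subseteq\mathcal S$ be disjoint. An *exchange graph* is a graph on $R\cup B$ in which every point covered by both $R$ and $B$ lies in both ends of some edge between $R$ and $B$.

A class of set systems is *$\delta$-separable*, where $0<\delta<1$, if every such pair $R,B$ has an exchange graph with the following property. Every $N$-vertex subgraph, under any nonnegative vertex weights, has a balanced split with $|Z|=O(N^{1-\delta})$.

Planar graphs [LT79] and graphs excluding a fixed minor [AST90] have this property with $\delta=1/2$. We need the following condition on a graph with vertex costs at most $1$, for some constant $a$.

> **(Sep)** Every subgraph of total cost $C\ge1$ has a cost-balanced split with $c(Z)\le aC^{1-\delta}$.

For unit costs, (Sep) is immediate from Definition 2.2.

For planar graphs it holds for arbitrary costs with $\delta=1/2$, and the split can be computed in polynomial time by the layering technique [Bak94]. Let $h=\lceil\sqrt C\,\rceil$ and delete the cheapest residue class of BFS layers modulo $h$, at cost at most $\sqrt C$. The remaining graph has treewidth $O(h)$. Deleting one bag, at cost $O(h)$, leaves components of cost at most $C/2$. These can be grouped into $P$ and $Q$.

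**Lemma 2.3 (Division).** *For $\gamma\in(0,1/2]$ there is an integer $M=O(\gamma^{-1/\delta})$, with $M\ge1/\gamma$, for which the following holds. Every graph of total cost $C$ that satisfies (Sep) has vertex subsets $V_1,\dots,V_q$ such that every vertex and every edge lies in some $V_i$, and*
$$c(V_i)\le M,\qquad \sum_i c(V_i)\le(1+\gamma)C,\qquad q\le1+6C/M.$$

*Proof.* Choose $M\ge 1/\gamma$ so that $aM^{-\delta}\le\frac\gamma2\big(1-(3/4)^\delta\big)$. In particular, $aM^{-\delta}\le1/12$. While a piece has cost $C'>M$, split it and replace it by $P\cup Z$ and $Q\cup Z$. Each new piece has cost between $C'/3$ and $3C'/4$. Their total cost is at most $C'(1+a{C'}^{-\delta})$.

By induction, $\sum_ic(V_i)/C$ is at most the maximum, over root-to-leaf paths of the recursion, of the product of these factors $1+a{C'}^{-\delta}$. Along a path, the values $C'$ exceed $M$ and shrink by a factor of at least $4/3$ in each step. So the product is at most $e^{\gamma/2}\le1+\gamma$.

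If any split occurs, every final piece has cost at least $M/3$. This gives the bound on $q$. ∎

## 3 High-Level Algorithmic Framework and Barrier Lemma

For a family $S$, define the integer slacks $s_k(S)=f_k(S)-b_k+1$. Then $S$ is feasible exactly when all slacks are positive. For a parameter $\mu>0$ and feasible $S$, let
$$\Psi(S)=c(S)-\mu\sum_{k=1}^r\ln s_k(S).$$

The *prices at $S$* are
$$\lambda_k=\frac{\mu}{s_k(S)},\qquad p_j=\sum_k\lambda_kA_{kj}.$$
Thus $p(T)=\sum_k\lambda_kf_k(T)$ for every family $T$. Every feasible $O$ satisfies
$$p(S)-p(O)\le\sum_k\lambda_k\big(f_k(S)-b_k\big)\le\mu r. \tag{2}$$

A *swap* $(X,Y)$, with $X\subseteq S$ and $Y\subseteq\mathcal S\setminus S$, replaces $S$ by $(S\setminus X)\cup Y$. Its *size* is $c(X)+c(Y)$. An *addition* is a swap with $X=\emptyset$ and $|Y|=1$. Let $\eta=1/m$. A swap is *improving* if its result is feasible and it lowers $\Psi$ by at least $\eta$.

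### 3.1 Barrier Lemma

**Lemma 3.1 (Barrier Lemma).** *Let $M\ge1$ and $\mu\ge18M$. Let $S$ be feasible and have no improving addition, and let $p$ be the prices at $S$. If a swap $(X,Y)$ of size at most $M$ is not improving, then its result $S'$ satisfies*
$$p(S')-p(S)\le c(Y)-c(X)+\eta+81M^2/\mu .$$

*Proof.* We first bound the value of one set $y\notin S$. Let $v_k\ge0$ be the relative increase of $s_k$ when $y$ is added, and let $v=\sum_kv_k$. Then $\mu v=p(S\cup\{y\})-p(S)$. The addition is feasible but not improving, so
$$\mu\ln(1+v)\le\mu\sum_k\ln(1+v_k)<c(y)+\eta\le2 .$$
Since $\mu\ge18$, this forces $v<1$, and hence $\ln(1+v)\ge v/2$. Therefore $\mu v\le2(c(y)+\eta)$.

Now let $g$ be the price of the points that the swap gains, and $\ell$ the price of those it loses, so that $p(S')-p(S)=g-\ell$. Summing the previous bound over $y\in Y$ gives $g\le2M+2\le4M$.

If $\ell\ge g+M$, then $g-\ell\le-M\le c(Y)-c(X)$, and we are done.

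Otherwise $g+\ell\le9M$. Write $s_k(S')=(1+t_k)s_k(S)$. Then
$$\mu\sum_kt_k=g-\ell,\qquad \sum_k|t_k|\le\frac{g+\ell}{\mu}\le\frac{9M}{\mu}\le\frac12 .$$
All slacks remain positive, so $S'$ is feasible. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\Psi(S')-\Psi(S)\le c(Y)-c(X)-(g-\ell)+81M^2/\mu .$$
The left side exceeds $-\eta$ because the swap is not improving. The lemma follows. ∎

### 3.2 Comparing Two Solutions

Let $S$ and $T$ be any two families. Put $R=S\setminus T$ and $B=T\setminus S$. Apply Lemma 2.3 to an exchange graph of $R,B$ that satisfies (Sep). Let $X_i$ consist of the members of $R$ that lie in $V_i$ and in no other piece, and let $Y_i=B\cap V_i$. We call the pairs $(X_i,Y_i)$ the *swaps toward $T$*, and write $S_i$ for their results. Each has size at most $M$.

**Lemma 3.2.** *Let $C=c(R\cup B)$. For all point weights $p\ge0$,*
$$\sum_i\big(p(S_i)-p(S)\big)\ge p(T)-p(S),\qquad \sum_i\big(c(Y_i)-c(X_i)\big)\le c(T)-c(S)+\gamma C .$$

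*Proof.* It suffices to prove the first inequality for a single point $j$. There are three cases.

- *$S$ does not cover $j$.* No swap loses $j$. If $T$ covers $j$, then some $Y_i$ covers it, and that swap gains $j$.
- *$S$ covers $j$ and $T$ does not.* A swap loses $j$ only if $X_i$ contains every set of $S$ that covers $j$. The $X_i$ are disjoint, so at most one swap does this.
- *Both cover $j$.* Suppose swap $i$ loses $j$. Then no set of $S\cap T$ covers $j$, so both $R$ and $B$ do. Take an edge $uv$ with $u\in R$, $v\in B$ and $j\in u\cap v$. Since $u\in X_i$, the only piece that can contain this edge is $V_i$. Thus $v\in Y_i$ covers $j$, a contradiction.

For the second inequality, let $e(v)+1$ be the number of pieces containing $v$. Then $\sum_vc(v)e(v)\le\gamma C$. Moreover,
$$\sum_ic(Y_i)=c(B)+\sum_{v\in B}c(v)e(v),\qquad \sum_ic(X_i)\ge c(R)-\sum_{v\in R}c(v)e(v).$$
Subtracting gives the claim. ∎

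**Lemma 3.3.** *Let $\mu=81M/\gamma$. Suppose $S$ is feasible, no addition is improving, and no swap toward $T$ is improving. Then the prices at $S$ satisfy*
$$(1-13\gamma)\,c(S)-p(S)\le(1+13\gamma)\,c(T)-p(T)+2\gamma M .$$

*Proof.* The error term in Lemma 3.1 is at most $1+\gamma M\le2\gamma M$. Sum that lemma over the $q\le1+6C/M$ swaps and apply Lemma 3.2. This gives
$$p(T)-p(S)\le c(T)-c(S)+13\gamma C+2\gamma M.$$
Finally, $C\le c(S)+c(T)$. ∎

## 4 Covering Coverage Functions with Unit Costs

### 4.1 Algorithm Overview

Set $\gamma=\epsilon/52$, take $M$ from Lemma 2.3, and set $\mu=81M/\gamma=O(\epsilon^{-1-1/\delta})$.

> **Algorithm 1.**
> 1. Start with $S=\mathcal S$.
> 2. While some swap with $|X|+|Y|\le M$ is improving, apply it.
> 3. Return $S$.

To avoid exact logarithms, we evaluate $\Psi$ to within $\eta/8$ and accept a feasible swap when the computed decrease is at least $3\eta/4$. Every accepted swap then lowers $\Psi$ by at least $\eta/2$, and no improving swap remains at termination. The algorithm never constructs an exchange graph.

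### 4.2 Analysis

**Claim 4.1.** *The number of iterations is polynomial in $|I|$ and $\mu$.*

*Proof.* Every feasible $S$ satisfies $-\mu r\ln\big(1+\sum_{k,j}A_{kj}\big)\le\Psi(S)\le m$. Each iteration lowers $\Psi$ by at least $1/(2m)$. ∎

*Proof of Theorem 1.1.* Each iteration examines $m^{O(M)}$ swaps, so Claim 4.1 gives the running time. The output $S$ is feasible by construction.

Let $O$ be an optimal solution. All additions and all swaps toward $O$ are among those examined. Lemma 3.3 and (2) give
$$(1-13\gamma)\,c(S)\le(1+13\gamma)\,\mathsf{OPT}+\mu r+2\gamma M .$$
Since $13\gamma=\epsilon/4$ and $2\gamma M\le\mu$, we obtain
$$c(S)\le(1+\epsilon)\mathsf{OPT}+3\mu r. \tag{3}$$

For fixed $r$, also try every family of at most $3\mu r/\epsilon$ sets. Either this finds an optimal solution, or $3\mu r\le\epsilon\,\mathsf{OPT}$ and (3) gives the ratio $1+2\epsilon$. ∎

**Remark 4.2.** Suppose the costs lie in $[1/W,1]$. A family of cost $C$ has at most $WC$ sets. So (Sep) holds with $a$ multiplied by $W^{1-\delta}$, and a swap of size $M$ involves at most $WM$ sets. The same proof gives Theorem 1.1 with constants depending on $W$.

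*Proof of Proposition 1.2.* Vertex Cover is APX-hard on cubic graphs [AK00]. Given such a graph with $r$ edges, create one unit disk per vertex, with all disks disjoint. For each edge, create a new color with quota $1$, and put one point of that color in the disk of each endpoint.

Feasible families are exactly the vertex covers, and $r\le3\,\mathsf{OPT}$. The stated guarantee would therefore be a $(1+4\epsilon_0)$-approximation for Vertex Cover. ∎

*Proof of Corollary 1.4.* We may assume $\kappa>r$, since otherwise the statement is vacuous. By (3) we find a feasible $S$ with $|S|\le(1+\epsilon)\kappa+3\mu r$. If $|S|\le\kappa$, return it.

Otherwise assign each covered point to one set of $S$ that contains it. Let $a_{ku}$ be the total $A_k$-weight assigned to $u\in S$, and put $\theta=(\kappa-r)/|S|$. Consider the LP
$$\min\sum_ux_u\quad\text{subject to}\quad\sum_ua_{ku}x_u\ge\theta b_k\ \ (k\in[r]),\qquad 0\le x\le1 .$$
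The point $x\equiv\theta$ is feasible and has value $\kappa-r$. A basic optimal solution has at most $r$ fractional coordinates, so its support has at most $\kappa$ sets. This support meets a $\theta$ fraction of every quota, and $\theta\ge1-\epsilon-(3\mu+1)r/\kappa$. ∎

## 5 Covering Coverage Functions with Arbitrary Costs

With arbitrary costs, a swap of size $M$ may involve many sets, so we cannot enumerate the swaps. We use the LMP algorithm to propose them.

### 5.1 Algorithm Overview

Choose $\gamma,M,\mu$ as in Section 4.1, with $\delta=1/2$. Then $\mu=O(\epsilon^{-3})$.

> **Algorithm 2.** Start with $S=\mathcal S$ and repeat the following.
> 1. Compute the prices $p$ at $S$.
> 2. Run the LMP algorithm with $\pi=p/(\alpha(1+13\gamma))$, obtaining $T$.
> 3. Compute the planar exchange graph, its division, and the swaps toward $T$.
> 4. If one of these swaps or some addition is improving, apply it. Otherwise return $S$.

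### 5.2 Analysis

*Proof of Theorem 1.3.* Each iteration takes polynomial time, and Claim 4.1 still applies. Let $O$ be optimal. In the last iteration, multiplying (1) by $1+13\gamma$ gives
$$(1+13\gamma)\,c(T)-p(T)\le(1+13\gamma)\,\alpha\,c(O)-p(O).$$
Combine this with Lemma 3.3 and (2). As in (3), after undoing the scaling of the costs, we get
$$c(S)\le(1+\epsilon)\alpha\,\mathsf{OPT}+3\mu r\,c_{\max}.$$

For fixed $r$, guess the $L=\lceil3\mu r/\epsilon\rceil$ most expensive sets of $O$, or all of $O$ if it has fewer. Buy them, delete the points they cover, and reduce the quotas accordingly. Also delete every other set that costs more than the cheapest guessed set.

For the correct guess, the rest of $O$ is feasible for the residual instance, and there $c_{\max}\le\mathsf{OPT}/L$. The total cost is at most $((1+\epsilon)\alpha+\epsilon)\mathsf{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

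## 6 Applications

### 6.1 Separable Classes

A *support* for a family of sets is a graph on that family in which, for every point, the sets containing the point induce a connected subgraph. A support for $R\cup B$ is an exchange graph, because a connected subgraph that meets both $R$ and $B$ contains an edge between them.

**Pseudo-disks.** Raman and Ray [RR20] prove the following. Let $\mathcal A$ and $\mathcal B$ each be a finite family of connected non-piercing regions in the plane, such as points, disks or pseudo-disks. Then there is a planar graph on $\mathcal A$ in which, for each region of $\mathcal B$, the members of $\mathcal A$ that meet it induce a connected subgraph. The graph can be computed in time polynomial in the size of the arrangement.

Apply this with $\mathcal A=R\cup B$ as the sets and $\mathcal B$ as the points. It follows that covering by pseudo-disks, hitting pseudo-disks, and domination in pseudo-disk graphs are all $1/2$-separable.

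**Balls in minor-free graphs.** The next lemma uses the Voronoi contraction of [CKM19].

**Lemma 6.1.** *Let $G$ be a connected graph with positive edge lengths, and let $Q$ be a nonempty set of vertices. There is a minor of $G$ with vertex set $Q$ in which $\{i\in Q:d(i,j)\le\rho\}$ is connected or empty for every vertex $j$ and every radius $\rho$.*

*Proof.* Assign each vertex $v$ to its nearest member $\sigma(v)$ of $Q$, breaking ties by a fixed order. A shortest path from $v$ to $\sigma(v)$ stays inside the cell of $\sigma(v)$. So the cells are connected, and we contract them.

Suppose $i\in Q$ has $d(i,j)\le\rho$. Every vertex $v$ on a shortest path from $j$ to $i$ satisfies
$$d(j,\sigma(v))\le d(j,v)+d(v,i)\le\rho.$$
The cells along this path therefore connect $i$ to $\sigma(j)$ within the stated set. ∎

Thus hitting balls by vertices is $1/2$-separable in graphs that exclude a fixed minor. This includes dominating set with arbitrary radii.

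### 6.2 Facility Location with Multiple Outliers

In FLMO we open a set $S\subseteq F$ of facilities and serve a set $Z$ of clients with $\sum_{j\in Z}A_{kj}\ge b_k$ for all $k$. The cost is $|S|+\sum_{j\in Z}d(j,S)$. Color classes correspond to a $0/1$ matrix $A$. Facilities and clients lie at vertices of a graph as in Lemma 6.1.

The new difficulty is that one facility may serve a large volume of clients at almost no profit. We handle this by changing the status of a client only when doing so is clearly worthwhile.

**The algorithm.** Guess $D$ and treat every distance above $D$ as infinite. We use the convention $0\cdot\infty=0$. Take $\gamma$ and $M$ as in Section 4.1 with $\delta=1/2$, and set $\mu=81M/\gamma^3=O(\epsilon^{-5})$.

For a fractional service vector $y$ with entries in $[0,1]$, let $s_k(y)=\sum_jA_{kj}y_j-b_k+1$. Define
$$\Psi(S)=|S|+\min_{y:\ s(y)>0}\Big(\sum_jy_j\,d(j,S)-\mu\sum_k\ln s_k(y)\Big),$$
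with $\Psi(S)=\infty$ if no $y$ has finite value.

Start with $S=F$. Apply swaps with $|X|+|Y|\le M$ until none lowers $\Psi$ by $1$ or more, using finite precision as in Section 4.1. Since $\Psi(S)\ge\Psi(F)-|F|$ for all $S$, there are $O(|F|)$ iterations.

For a set $S$ of finite potential, let $y$ be the minimizer and write $d_j=d(j,S)$. Define $\lambda_k=\mu/s_k(y)$ and $p_j=\sum_k\lambda_kA_{kj}$. The optimality conditions are
$$y_j>0\ \Rightarrow\ d_j\le p_j,\qquad y_j<1\ \Rightarrow\ d_j\ge p_j. \tag{4}$$

These imply $s_k(y)\ge\xi:=\mu/(\mu+D)$ for every $k$. Indeed, if some client with $A_{kj}\ge1$ and $d_j<\infty$ has $y_j<1$, then $\lambda_k\le p_j\le D$. Otherwise $s_k(y)$ is a positive integer. So the minimization can be restricted to $s(y)\ge\xi$, and standard convex programming evaluates $\Psi$ to the required precision in polynomial time.

For the final $S$, take a basic optimal solution of the LP that minimizes $\sum_jd_jy_j$ subject to $s(y)\ge\xi$ and $0\le y\le1$, over the clients with $d_j<\infty$. Round its at most $r$ fractional coordinates up. The slacks become positive integers, so all quotas are met. The rounding adds at most $rD$ to the cost.

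**Analysis.** From now on $S$ is the final set, and $y,d_j,p_j$ refer to it. For $t\in[0,\infty]$ define
$$\phi_j(t)=y_j\max\{p_j-t,\,-\gamma d_j\}+(1-y_j)(p_j-t)\,\mathbf 1[t\le(1-\gamma)p_j],$$
and let $\phi(T)=\sum_j\phi_j(d(j,T))$. Each $\phi_j$ is nonincreasing, and (4) gives $\phi_j(d_j)=y_j(p_j-d_j)$.

**Lemma 6.2.** *Every swap $(X,Y)$ with $|X|+|Y|\le M$ and result $S'$ satisfies*
$$\phi(S')-\phi(S)\le|Y|-|X|+2\gamma M.$$

*Proof.* Write $d'_j=d(j,S')$. Let $y'$ be any service vector for $S'$ whose *volume* $V=\sum_jp_j|y'_j-y_j|$ is at most $\mu/2$. The relative changes of the slacks have absolute sum at most $V/\mu$. As in Lemma 3.1,
$$\Psi(S')-\Psi(S)\le|Y|-|X|-\Big(\sum_jy'_j(p_j-d'_j)-\phi(S)\Big)+\frac{V^2}{\mu}. \tag{5}$$

We choose $y'$ as follows. Set $y'_j=0$ if $y_j>0$ and $d'_j>p_j+\gamma d_j$. Set $y'_j=1$ if $d'_j\le(1-\gamma)p_j$. Otherwise keep $y'_j=y_j$. In every case $y'_j(p_j-d'_j)\ge\phi_j(d'_j)$.

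In the first case, $\phi_j$ drops by $y_j(p_j-d_j+\gamma d_j)$, which is at least $\gamma y_jp_j$ by (4). In the second case, $\phi_j$ rises by at least $\gamma(1-y_j)p_j$. Let $g$ be the sum of all rises of the terms $\phi_j$, and $\ell$ the sum of all drops. Then
$$\phi(S')-\phi(S)=g-\ell,\qquad V\le(g+\ell)/\gamma .$$

First consider an addition, for which $\ell=0$. Suppose that $g>4$. Apply (5) to $y+\frac4g(y'-y)$, which has volume at most $4/\gamma$. No distance has increased, so the term in parentheses is at least $4$. Hence $\Psi$ drops by at least $3-16/(\gamma^2\mu)>1$, a contradiction. So every addition has $g\le4$.

For a general swap, the rise of each $\phi_j$ is at most the sum of its rises under the additions of the members of $Y$. Thus $g\le4M$. If $\ell\ge g+M$, the lemma is immediate. Otherwise $V\le9M/\gamma\le\mu/2$ and $V^2/\mu\le\gamma M$. The left side of (5) exceeds $-1$, so
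$$g-\ell\le|Y|-|X|+1+\gamma M\le|Y|-|X|+2\gamma M .\qquad∎$$

*Proof of Theorem 1.5.* Let $(O,Z^*)$ be any feasible solution whose connection distances are at most $D$. Write $K^*=\sum_{j\in Z^*}d(j,O)$ and $K=\sum_jy_jd_j$.

Each $\phi_j$ is nonincreasing. So $\phi(T)$ is a constant plus a nonnegative combination of indicators $\mathbf 1[d(j,T)\le\rho]$. Regard the pairs $(j,\rho)$ as points and the facilities as sets. By Lemma 6.1 this set system is $1/2$-separable, so Lemma 3.2 applies to $\phi$. Summing Lemma 6.2 over the swaps toward $O$, as in Lemma 3.3, gives
$$\phi(O)-\phi(S)\le(1+13\gamma)|O|-(1-13\gamma)|S|+2\gamma M. \tag{6}$$

We now bound the left side from below. For finite $t$ we have $\phi_j(t)\ge p_j-(1+2\gamma)t$, because $t>(1-\gamma)p_j$ implies $p_j\le(1+2\gamma)t$. For all $t$ we have $\phi_j(t)\ge-\gamma y_jd_j$. Use the first bound for $j\in Z^*$ and the second for the other clients. Since $\phi(S)=\sum_jp_jy_j-K$,
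$$\phi(O)-\phi(S)\ge\Big(\sum_{j\in Z^*}p_j-\sum_jp_jy_j\Big)-(1+2\gamma)K^*+(1-\gamma)K .$$
As in (2), the term in parentheses is at least $-\mu r$. Together with (6), this gives
$$|S|+K\le(1+\epsilon)(|O|+K^*)+3\mu r .$$
The vector $y$ is feasible for the final LP, and rounding adds at most $rD$. This proves the first statement.

For fixed $r$, let $L=\lceil r/\epsilon\rceil$. If the optimum serves fewer than $L$ clients, find it by enumeration. Otherwise guess its $L$ farthest served clients and their facilities. Serve these clients directly, remove them, and reduce the quotas. Let $D$ be the smallest of their distances, so that $D\le\mathsf{OPT}/L$. Running the algorithm on the remaining clients gives total cost at most
$$(1+2\epsilon)\mathsf{OPT}+L+3\mu r .$$

If $\mathsf{OPT}\ge(L+3\mu r)/\epsilon$, this is a $(1+3\epsilon)$-approximation. Otherwise the optimum opens fewer than $(L+3\mu r)/\epsilon$ facilities. We then enumerate them and choose the remaining clients by the LP rounding above, losing at most $rD\le\epsilon\,\mathsf{OPT}$. ∎
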